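\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eqd}{\overset{d}{=}}

\begin{document}
\title{Last passage representations of beta ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $\beta=1,2,4$, the largest eigenvalues of certain Laguerre $\beta$-ensembles are last passage times, so they can be compared by including one graph in another. Baslingker extended these comparisons to all $\beta>0$. We show that the last passage representation does not extend. If the number $n$ of eigenvalues exceeds an absolute constant and the aspect ratio is close enough to one, then for $\beta\notin\{1,2,4\}$ the largest eigenvalue is not the last passage time of any finite directed acyclic graph with i.i.d.\ exponential weights. For geometric weights and Meixner $\beta$-ensembles we prove an analogue for each fixed $\beta\notin\{1,2,4\}$, bounded aspect ratio and large $n$. We also find all Laguerre parameters for which a representation exists for every $n$.

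A lower bound on $n$ is necessary: for $n=3$ we give planar last passage models with $\beta=6$ and $\beta=8$. We also represent the largest eigenvalue of a $3\times2\ell$ real Wishart matrix, and deduce a Brownian last passage formula for the $3\times3$ GOE.
\end{abstract}

\keywords{Last passage percolation, Beta ensembles, Stochastic domination}
\maketitle

\section{Introduction and main results}

Many properties of the classical random matrix ensembles hold for every value of the Dyson index $\beta$. In this article we ask whether their connection to last passage percolation (LPP) is one of them.

For $\beta>0$ and $a>-1$, the Laguerre $\beta$-ensemble is the probability density
\begin{align}\label{density}
\frac1{Z_n(a)}\prod_{i=1}^n x_i^{a}e^{-x_i}\prod_{i<j}(x_i-x_j)^\beta,\qquad x_1>\dots>x_n>0.
\end{align}
Let $\Lambda_{n,a,\beta}$ denote $x_1$. Throughout, $\theta=\beta/2$ and $\kappa=n-1+(a+1)/\theta$. For $\beta=1,2,4$ and integer $\kappa$, the $x_i$ are the squared singular values of a suitably scaled $n\times\kappa$ Gaussian matrix. We call $\kappa/n$ the aspect ratio. Baslingker \cite[Theorem 1]{Bas} proved the stochastic domination
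\begin{align}\label{dom}
\Lambda_{n_1,a_1,\beta_1}\succeq\Lambda_{n_2,a_2,\beta_2}\qquad\text{if }\ \beta_1<\beta_2,\quad \beta_1n_1=\beta_2n_2,\quad\beta_1\kappa_1=\beta_2\kappa_2 .
\end{align}
Its prototypes are two inequalities among $\beta=1,2,4$ in which both sides are last passage times, one on a subgraph of the other. It is noted in \cite{Bas} that no LPP interpretation is known for other $\beta$. Such an interpretation could upgrade \eqref{dom} to an inclusion of graphs. We study how far this is possible.

Let $G$ be a finite directed acyclic graph, and let $\{\zeta_v\}$ be i.i.d.\ rate one exponential weights on its vertices. Define
\begin{align*}
L(G):=\max_\gamma\sum_{v\in\gamma}\zeta_v,
\end{align*}
where $\gamma$ ranges over directed paths, or equivalently over chains of the reachability order. Models with weights on edges, or with some weights set to zero, are included, since we can restrict this order to the items that carry a weight. We call $(n,a,\beta)$ \emph{representable} if $L(G)\eqd\sigma\Lambda_{n,a,\beta}$ for some $G$ and some $\sigma>0$. The graph need not be planar, and nothing is required of the other eigenvalues.

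\subsection{Non-existence of last passage models:}
Our first main result is that, for large and nearly square ensembles, only the three classical values of $\beta$ can occur.

\begin{theorem}\label{main}
There are absolute constants $n_0$ and $\varepsilon>0$ such that the following holds. If $(n,a,\beta)$ is representable, $n\ge n_0$ and $\kappa\le(1+\varepsilon)n$, then $\beta\in\{1,2,4\}$.
\end{theorem}

For a fixed weight $x^ae^{-x}$, we obtain that the known list of families is complete.

\begin{theorem}\label{families}
Fix $\beta>0$ and $a>-1$. Then $(n,a,\beta)$ is representable for all large $n$ if and only if
\begin{align*}
\beta=1,\ a=0,\qquad\text{or}\qquad\beta=2,\ a\in\{0,1,2,\dots\},\qquad\text{or}\qquad\beta=4,\ a\in\{0,2\}.
\end{align*}
In these cases it is representable for every $n$.
\end{theorem}

The classical identities are limits of identities for geometric weights. In that setting we can treat every bounded aspect ratio. Let $L_q(G)$ be the passage time for i.i.d.\ weights with $\P(\zeta_v=j)=(1-q)q^j$, $j\ge0$. The Meixner $\beta$-ensemble gives the integers $\lambda_1\ge\dots\ge\lambda_n\ge0$ a probability proportional to
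\begin{align}\label{meixner}
\prod_{i=1}^n\frac{\Gamma(l_i+a+1)}{\Gamma(l_i+1)}q^{\lambda_i}\prod_{i<j}\frac{(l_i-l_j)\,\Gamma(l_i-l_j+\theta)}{\Gamma(l_i-l_j+1-\theta)},\qquad l_i=\lambda_i+\theta(n-i).
\end{align}

\begin{theorem}\label{geometric}
Fix $\beta\notin\{1,2,4\}$ and $C\geq1$. If $n\ge n_0(\beta,C)$ and $\kappa\le Cn$, then there is no $G$ such that $L_q(G)$ has the law of $\lambda_1$ in \eqref{meixner} for all $q\in(0,1)$.
\end{theorem}

The obstruction is arithmetic. The Laplace transform of $L(G)$ is a rational function with integer coefficients and monic denominator. This limits the primes that can appear in the denominators of its partial fraction coefficients. For $\Lambda_{n,a,\beta}$ the leading coefficients are ratios of Selberg integrals, and we find a forbidden prime when the numerator of $\beta/2$ is at least $3$. The integers $\beta$ with a smaller numerator are $1$, $2$ and $4$.

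\begin{remark}
We do not know whether the bound on $\kappa$ can be removed from Theorem \ref{main}, and we have not computed $n_0$. These theorems concern exact identities. They do not exclude the Tracy--Widom $\beta$ law as a scaling limit of passage times.
\end{remark}

\subsection{Motivation and known results:}
We regard a subset of $\Z^2$ as a graph with edges $(i,j)\to(i+1,j)$ and $(i,j)\to(i,j+1)$. The following identities are due to Johansson \cite{Joh} and to Baik and Rains \cite{BR}; see also \cite{Baik}, \cite[Section 2]{FW} and \cite[Chapter 10]{For}.
\begin{equation}\label{classical}
\begin{aligned}
L(\{i,j\ge1,\ i+j\le n+1\})&\eqd\Lambda_{n,0,1},&\qquad L([1,n]\times[1,n+a])&\eqd\Lambda_{n,a,2},\\
L(\{1\le i<j\le2n\})&\eqd\Lambda_{n,0,4},& L(\{1\le i<j\le2n+1\})&\eqd\Lambda_{n,2,4}.
\end{aligned}
\end{equation}
The three identities used in \cite{Bas} all have $a=0$, so for large $n$ they lie in the range of Theorem \ref{main}.

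For general $\beta$, comparisons have been proved with the stochastic Airy operator \cite{Ped} and with tridiagonal matrices \cite{Bas,Bas2}. They serve as a substitute for an LPP model. For instance, the sharp upper tail bounds of \cite{Bas2} are proved by LPP at $\beta=2$ and then transferred to $\beta>2$ by domination. We know of no earlier result that rules out LPP models for integer $\beta$.

\subsection{Last passage models for $\beta=6$ and $\beta=8$:}
The triple $(2,0,\beta)$ is representable for every integer $\beta\geq1$, by two vertices that both point to the start of a path of $\beta$ vertices. For $n=3$ there are less obvious examples. In the array below, with $(1,1)$ at the top left and $i$ the row index, let $S_6$ be the set of $21$ filled cells and $S_8$ the set of all $27$ cells.
\begin{align*}
\begin{smallmatrix}
\bullet&\bullet&\bullet&\bullet&\bullet&\bullet& & & \\
 & & &\bullet&\bullet&\bullet& & & \\
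 & & & &\bullet&\bullet&\bullet& & \\
 & & & &\bullet&\bullet&\bullet&\bullet&\circ\\
 & & & &\bullet&\bullet&\bullet&\bullet&\circ\\
 & & & & & & &\bullet&\circ\\
 & & & & & & & &\circ\\
 & & & & & & & &\circ\\
 & & & & & & & &\circ
\end{smallmatrix}
\end{align*}
Thus the rows of $S_6$ are $[1,6]$, $[4,6]$, $[5,7]$, $[5,8]$, $[5,8]$, $\{8\}$, and $S_8=S_6\cup([4,9]\times\{9\})$.

\begin{theorem}\label{exceptional}
We have $L(S_6)\eqd\Lambda_{3,0,6}$ and $L(S_8)\eqd\Lambda_{3,0,8}$. Only finitely many triples $(n,0,\beta)$ with $n\ge3$ and $\beta\notin\{1,2,4\}$ are representable.
\end{theorem}

\begin{remark}
The set $S_8$ is the minuscule poset of type $E_7$ \cite{Pro}, and $\Lambda_{3,0,8}$ is the largest eigenvalue of a Wishart element of the cone of $3\times3$ octonionic matrices \cite{FK}. The RSK correspondence for minuscule posets \cite{GPT} suggests the identity for $\beta=8$, though we have not seen it stated. The size of $S_6$ is the dimension of the Jordan algebra of $3\times3$ matrices over the sextonions \cite{LM}. Our proof uses none of this structure. We do not determine the full finite list of exceptions.
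\end{remark}

\subsection{A last passage model for the $3\times3$ GOE:}
Let $\mathcal V_\ell$ be the graph on $\{0,1,2\}\times\{1,\dots,\ell\}$ with edges $(i,j)\to(i,j+1)$, $(1,j)\to(0,j)$ and $(2,j)\to(0,j)$.

\begin{theorem}\label{kreweras}
For every integer $\ell\ge2$, we have $L(\mathcal V_\ell)\eqd\Lambda_{3,\ell-2,1}$. That is, $2L(\mathcal V_\ell)$ is distributed as the largest eigenvalue of $XX^t$, where $X$ is a $3\times2\ell$ matrix of i.i.d.\ real standard Gaussians.
\end{theorem}

As an ordered set, $\mathcal V_\ell$ is the dual of the poset of Kreweras \cite{Kre}, whose product formulas lack an algebraic explanation according to \cite[Section 1.2]{Hop}. For Hermite ensembles, it is remarked in \cite{Bas} that an LPP formula is known only at $\beta=2$; that formula is due to \cite{Bar,GTW}. Theorem \ref{kreweras} gives one at $\beta=1$.

\begin{corollary}\label{goe}
Let $\lambda_1$ be the largest eigenvalue of a $3\times3$ GOE matrix with diagonal variance $1$, and let $B_0,B_1,B_2$ be independent standard Brownian motions. Then
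\begin{align*}
\lambda_1\eqd\max_{i=1,2}\ \max_{0\le t\le1}\big(B_i(t)+B_0(1)-B_0(t)\big).
\end{align*}
\end{corollary}

Keeping only $i=1$ gives the largest eigenvalue of the $2\times2$ GUE. Together with the interlacing of the $3\times3$ and $4\times4$ GOE, this gives a last passage proof of the Hermite inequality of \cite[Theorem 1]{Bas} for $(\beta_1,\beta_2)=(1,2)$ and sizes $(4,2)$.

\section{Proof of Theorem \ref{main}}

We begin with two properties of all passage times. The Markov chain in the proof is the usual corner growth process; see \cite{RS} for general posets.

\begin{proposition}\label{lpp}
Let $G$ have $N$ vertices. Then $\E e^{-sL(G)}=A(s)/\prod_{j=1}^N(s+j)^N$ for some $A\in\Z[s]$. If the longest chains have $h$ vertices and there are $c$ of them, then $\P(L(G)>t)\sim c\,t^{h-1}e^{-t}/(h-1)!$ as $t\to\infty$.
\end{proposition}

\begin{proof}
Consider the set of vertices to which the passage time is at most $t$. By lack of memory this is a Markov chain in $t$, in which each vertex whose predecessors are all present is added at rate one. Hence $\E e^{-sL(G)}=\sum\prod_{i=1}^N(s+d_i)^{-1}$. The sum is over the possible orders of addition, and $d_i\in[1,N]$ is the number of vertices available at step $i$. This proves the first claim.

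For the second, write $\zeta(\gamma)$ for the weight of a set $\gamma$. If two distinct maximal chains $\gamma,\gamma'$ both have weight above $t$, then $\zeta(\gamma\cap\gamma')+\frac12\zeta(\gamma\triangle\gamma')>t$. As $|\gamma\cap\gamma'|<h$, this has probability $o(t^{h-1}e^{-t})$. The Bonferroni inequalities give the claim.
\end{proof}

The Laguerre form of the Selberg integral \cite[Chapter 4]{For} states that
\begin{align*}
Z_n(a)=\prod_{j=1}^n\frac{\Gamma(j\theta)\,\Gamma(a+1+(j-1)\theta)}{\Gamma(\theta)}.
\end{align*}
For $1\le k<n$ put $m=n-k$, $D_k=k(a+\beta m)$ and
\begin{align}\label{Tk}
T_k:=\Gamma(D_k+1)\frac{Z_k(0)Z_m(a)}{Z_n(a)}=\Gamma(D_k+1)\prod_{j=1}^k\frac{\Gamma(j\theta)\,\Gamma(1+(j-1)\theta)}{\Gamma((m+j)\theta)\,\Gamma(a+1+(m+j-1)\theta)}.
\end{align}
Let $v_p$ denote the exponent of the prime $p$ in a rational number.

\begin{proposition}\label{integral}
Let $(n,a,\beta)$ be representable with $n\ge2$. Then $\beta$, $a$ and $T_1$ are integers. Each $T_k$ is rational, and $v_p(T_k)\ge0$ for every prime $p>\max(k,n-k)$.
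\end{proposition}

\begin{proof}
The density of $\Lambda=\Lambda_{n,a,\beta}$ is
\begin{align*}
\frac{Z_{n-1}(a)}{Z_n(a)}\,t^{D_1}e^{-t}g(t),\qquad g(t)=\E\prod_{i=1}^{n-1}(1-x_i/t)_+^\beta,
\end{align*}
where the expectation is over the ensemble with $n-1$ points. Since $g(t)\to1$, comparison with the tail in Proposition \ref{lpp} gives $\sigma=1$, $D_1=h-1$ and $T_1=c$.

We next show that $\beta$ is an integer. Let $b_j$ be the expectation of the coefficient of $u^j$ in $\prod_i(1-ux_i)^\beta$. Taylor expansion on the event $x_1<t/2$ shows that $g$ has the asymptotic series $\sum b_jt^{-j}$. By Proposition \ref{lpp}, $g$ is a Laurent polynomial up to an exponentially small error. So $b_j=0$ for large $j$. On the other hand, for $j>\beta(n-1)$ we may collapse the contour in Cauchy's formula onto the cut $[1/x_1,\infty)$. Substituting $u=1/t$ gives
\begin{align*}
b_j=-\frac1\pi\int_0^\infty t^{j-1}\psi(t)\,dt,\qquad\psi(t)=\E\Big[\sin(\pi\beta\nu_t)\prod_i|1-x_i/t|^\beta\Big],
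\end{align*}
where $\nu_t=\#\{i:x_i>t\}$. The event $\nu_t=1$ contributes $\sin(\pi\beta)e^{-t+o(t)}$ to $\psi(t)$, and the event $\nu_t\ge2$ contributes at most $e^{-2t+o(t)}$ in absolute value. If $\beta\notin\Z$, then beyond some $t_0$ the function $\psi$ has constant sign and $|\psi(t)|\ge e^{-2t}$. This gives $\pi|b_j|\ge2^{-j}(j-1)!-O(t_0^j)$, a contradiction. Hence $\beta\in\Z$, and so $a=D_1-\beta(n-1)\in\Z$.

Now put $g_j=x_j-x_{j+1}$, with $x_{n+1}=0$. Then
\begin{align}\label{gaps}
\E e^{-s\Lambda}=\frac1{Z_n(a)}\int_{(0,\infty)^n}\prod_i(g_i+\dots+g_n)^a\prod_{i<l}(g_i+\dots+g_{l-1})^\beta\,e^{-\sum_j(s+j)g_j}\,dg.
\end{align}
The integral replaces each power $g_j^r$ in the polynomial by $r!/(s+j)^{r+1}$, so the only poles are $-1,\dots,-n$. The polynomial has degree $D_k$ in $g_k$. Its leading coefficient is the product of two homogeneous polynomials, in $g_1,\dots,g_{k-1}$ and in $g_{k+1},\dots,g_n$. At $s=-k$ the second contributes $Z_m(a)$. After reversing the order of its variables, the first contributes $\pm kZ_k(0)$. Therefore
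\begin{align*}
\lim_{s\to-k}(s+k)^{D_k+1}\,\E e^{-s\Lambda}=\pm kT_k .
\end{align*}
Cancelling monic factors in Proposition \ref{lpp} leaves an integer polynomial divided by a product of powers of $s+1,\dots,s+n$. So $kT_k$ is an integer divided by a product of powers of the numbers $j-k$, where $1\le j\le n$ and $j\ne k$. A prime $p>\max(k,n-k)$ divides neither these numbers nor $k$.
\end{proof}

For example, $(6,0,6)$ is not representable, because $T_2=48!\,2!\,3!\,5!/(12!\,14!\,15!\,17!)$ has $v_7(T_2)=-1$. The next proposition produces such primes in general, by Chebyshev's method of counting prime factors in ratios of factorials. For an integer $\beta\ge3$, let $d=\beta/2$ if $\beta$ is even and $d=\beta$ if $\beta$ is odd. Write $[x]\in\{0,\dots,d-1\}$ for the residue of $x$ modulo $d$.

\begin{proposition}\label{valuation}
Let $\beta\ge3$ and $a\ge0$ be integers, and let $p>2d$ be prime.
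\begin{itemize}
\item If $\beta$ is even, let $k=\lfloor p/d\rfloor$, let $Q$ be an integer in $[1,d/2]$, and let $c=[Qp]$.
\item If $\beta$ is odd, let $k=2\lfloor p/(2d)\rfloor$, $Q=1$ and $c=[(p+d)/2]$.
\end{itemize}
Put $m=n-k$ and $\delta=Q-md/p$. If $(2a+d)/p<\delta<1$, then $1\le k,m<p$ and
\begin{align*}
v_p(T_k)\le\frac{[a-c]-c}{d}+2\delta .
\end{align*}
\end{proposition}

\begin{proof}
The bounds on $k$ and $m$ are immediate. Write $p=kd+r$.

Suppose $\beta$ is even, so that $0<r<d$. In the numerator of \eqref{Tk} only $D_k!$ can be divisible by $p$. We have $D_k=k(a+2md)<2kQp<p^2$. Using $k/p=(1-r/p)/d$ and $md/p=Q-\delta$,
\begin{align*}
v_p(D_k!)\le\frac{D_k}p\le\frac{a+2md-2r(Q-\delta)}d .
\end{align*}
The denominator is $\prod_{j=0}^{k-1}(y_1+jd)!\,(y_2+jd)!$, where $y_1=md+d-1$ and $y_2=md+a$. Both $y_1$ and $y_2$ have the form $y=(Q-1)p+y'$ with $0\le y'<p$. Since $y'+jd\ge p$ exactly when $k-j\le(y'-r)/d$,
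\begin{align*}
\sum_{j=0}^{k-1}\Big\lfloor\frac{y+jd}p\Big\rfloor\ge k(Q-1)+\Big\lfloor\frac{y'-r}d\Big\rfloor=\Big\lfloor\frac{y-Qr}d\Big\rfloor=\frac{y-Qr-[y-c]}d .
\end{align*}
Here $[y_1-c]=d-1-c$ and $[y_2-c]=[a-c]$. So the exponent of $p$ in the denominator is at least $(2md+a-2Qr+c-[a-c])/d$. Subtracting gives $v_p(T_k)\le([a-c]-c+2r\delta)/d$, as required.

Suppose $\beta$ is odd. Then $k$ is even, $r$ is odd, $0<r<2d$, and $\rho=(r+d)/2$ satisfies $[\rho]=c$. We have $D_k=k(a+md)<p^2$, so
\begin{align*}
v_p(D_k!)\le\frac{a+md-r(1-\delta)}d .
\end{align*}
Up to powers of $2$ and $\sqrt\pi$, $\Gamma(y/2)$ equals $(y-2)!!$, and the powers of $\sqrt\pi$ cancel in \eqref{Tk}. The double factorials in the numerator have arguments below $p$. Those in the denominator are $(id-2)!!$ for $m<i\le n$ and $(id+2a)!!$ for $m\le i<n$. Such a factor is divisible by $p$ if $i$ is odd and its argument is at least $p$. The last condition already forces $i>m$, because $md+2a<p$. Writing $i=k+2l-1$, we get the two ranges
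\begin{align*}
\frac{\rho+1}d\le l\le\frac{m+1}2\qquad\text{and}\qquad\frac{\rho-a}d\le l\le\frac m2 .
\end{align*}
The total number of integers in these ranges is at least
\begin{align*}
m+1+\Big\lfloor\frac{d-1-\rho}d\Big\rfloor+\Big\lfloor\frac{a-\rho}d\Big\rfloor=m+\frac{a-r+c-[a-c]}d .
\end{align*}
Subtracting gives $v_p(T_k)\le([a-c]-c+r\delta)/d$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose the theorem is false. Then there is a sequence of representable triples with $\beta\notin\{1,2,4\}$, $n\to\infty$ and $\kappa/n\to1$. By Proposition \ref{integral}, $\beta$ and $a$ are integers. So $d\ge3$ and $a=o(nd)$. For primes $p$ of order $nd$ we have $(2a+d)/p\to0$ and
\begin{align*}
\delta=Q+1-nd/p+o(1).
\end{align*}
It suffices to choose $p$ so that Proposition \ref{valuation} gives $v_p(T_k)<0$, since this contradicts Proposition \ref{integral}. After passing to a subsequence, there are two cases.

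\emph{Case 1: $\beta$ and $[a]$ are constant.} Choose $Q$ and the class of $p$ modulo $d$ as follows.
\begin{align*}
\begin{array}{l|c|c|c|c}
 &Q&p\bmod d&c&[a-c]\\\hline
{[a]\ne d-2},\ \beta\text{ even}&1&-1&d-1&[a+1]\\
{[a]\ne d-2},\ \beta\text{ odd}&1&-2&d-1&[a+1]\\
{[a]=d-2},\ \beta\text{ even}&\lfloor d/2\rfloor&1&\lfloor d/2\rfloor&\lceil d/2\rceil-2\\
{[a]=d-2},\ \beta\text{ odd}&1&-4&d-2&0
\end{array}
\end{align*}
In each row the class is coprime to $d$, and $[a-c]\le c-1$ because $d\ge3$. By the prime number theorem for progressions, for large $n$ the class contains a prime with $\frac1{4d}<Q+1-nd/p<\frac1{3d}$. For this prime, $v_p(T_k)\le-\frac1d+\frac2{3d}+o(1)<0$.

\emph{Case 2: $d\to\infty$.} Take $Q=1$, $x=nd$ and $0.51x<p\le0.53x$. Then $0.03<\delta<0.12$ for large $n$. If $[a]\ge d/2$, we ask that $[a]-d/10<c<[a]$. Otherwise we ask that $c>9d/10$. Either way $([a-c]-c)/d<-0.3$, and so $v_p(T_k)<0$.

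Let $\ell=d$ for even $\beta$ and $\ell=2d$ for odd $\beta$. The condition on $c$ asks that $p/\ell$ lie in a given arc of length $1/10$ modulo one. By Weyl's criterion, such a prime exists for large $n$ provided that, for each fixed integer $j\ne0$,
\begin{align*}
\Sigma:=\sum_{0.51x<p\le0.53x}e^{2\pi ijp/\ell}\log p=o(x).
\end{align*}
Let $\ell'\in[\ell/|j|,\ell]$ be the reduced denominator of $j/\ell$. We use three standard estimates \cite[Chapters 18, 22 and 25]{Dav}.
\begin{itemize}
\item If $n\le\log^{10}x$, we use $\sum_{p\le t}\log p=t+O(te^{-c'\sqrt{\log t}})$. Partial summation gives $\Sigma=O(\ell)+O(nxe^{-c''\sqrt{\log x}})$.
\item If $\ell\le\log^{10}x$, the Siegel--Walfisz theorem gives $\Sigma=0.02\,x\,\mu(\ell')/\varphi(\ell')+o(x)$, where $\mu$ and $\varphi$ are the M\"obius and Euler functions.
\item Otherwise we use Vinogradov's bound $\Sigma=O\big((x/\sqrt{\ell'}+x^{4/5}+\sqrt{x\ell'})\log^4x\big)$.
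\end{itemize}
As $n$ and $\ell$ both tend to infinity, each of these is $o(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{families}]
Sufficiency is \eqref{classical}. For necessity, Theorem \ref{main} and Proposition \ref{integral} show that $\beta\in\{1,2,4\}$ and that $a\ge0$ is an integer. In each remaining case we contradict Proposition \ref{integral} for infinitely many $n$.

Let $\beta=1$ and $a\ge1$. For $n=2M+1$ we have
\begin{align*}
T_1=4^M\frac{M!\,(2M+a)!}{(2M)!\,(M+a)!}.
\end{align*}
If $p=M+a$ is a prime larger than $2a$, then $v_p(T_1)=-1$.

Let $\beta=4$ and let $a$ be odd. Then $d=2$, $Q=c=1$ and $[a-c]=0$, so the choice of $p$ in Case 1 above applies.

Let $\beta=4$ and let $a\ge4$ be even. Then $T_1=\frac1{A+B}\binom{A+B}A$, where $A=2n-1$ and $B=A+a-1$. Let $p$ be a prime factor of the odd number $a-1$, and choose $n$ so that $A$ is a power of $p$ larger than $a$. Adding $A$ and $B$ in base $p$ involves no carry, so $p\nmid\binom{A+B}A$ by Kummer's theorem. But $p$ divides $A+B$, so $T_1\notin\Z$.
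\end{proof}

\begin{proof}[Proof of Theorem \ref{geometric}]
Suppose such graphs exist along a sequence with $n\to\infty$ and $\kappa/n\to\gamma\in[1,C]$. For fixed $n$, as $q\to1$, $(1-q)L_q(G)$ converges in law to $L(G)$. By Stirling's formula and a Riemann sum approximation, $(1-q)\lambda_1$ converges in law to $\Lambda_{n,a,\beta}$. Hence $\beta$ and $a$ are integers by Proposition \ref{integral}, and $d\ge3$. Put $b=d/\theta\in\{1,2\}$, which is coprime to $d$, and $z=d\kappa=b(a+1)+d(n-1)$.

We have $L_q(G)\le1$ exactly when the weights are the indicator of an antichain. So
\begin{align*}
\P(L_q(G)\le1)/\P(L_q(G)=0)=\sum_jA_jq^j,
\end{align*}
where $A_j$ is the number of antichains of size $j$. Divide the value of \eqref{meixner} at $\lambda=(1^j,0^{n-j})$ by its value at $\lambda=0$. The product telescopes, and comparing powers of $q$ gives
\begin{align*}
A_j=\binom nj\prod_{i=0}^{j-1}\frac{z-di}{b+di}.
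\end{align*}
Let $p\equiv b\pmod d$ be a prime with $n<p<d(n-1)$, and write $p=b+d(j-1)$. Since $A_j$ is an integer and $p\nmid\binom nj$, the prime $p$ divides $z-di$ for some $0\le i<j$. As $di<p$, we get $z-di=p\lfloor z/p\rfloor$, and so $b\lfloor z/p\rfloor\equiv z\pmod d$. Thus $\lfloor z/p\rfloor$ has the same residue modulo $d$ for all these primes.

By the prime number theorem for progressions, the ratios $z/p$ become dense in $(\gamma,d\gamma)$. This interval has length at least $2$, so it contains an integer. Hence $\lfloor z/p\rfloor$ takes two consecutive values for large $n$, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{exceptional}}

\begin{proof}[Proof of Theorem \ref{exceptional}]
Let $\beta\in\{6,8\}$. A maximal path in $S_\beta$ meets each antidiagonal of $S_\beta$ once. The antidiagonal $i+j=10$ has three cells, exactly $\beta$ antidiagonals have one cell, and the others have two. We cut the graph along $i+j=10$.

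Let $U$ and $V$ be the passage times from $(5,6)$ and $(4,7)$ to the last cell, omitting the one-cell antidiagonals. Let $U^*$ and $V^*$ be the corresponding times from the first cell to $(4,5)$ and $(3,6)$. Put $W=\max(U,V)$ and $W^*=\max(U^*,V^*)$. Then
\begin{align}\label{cut}
L(S_\beta)=\Gamma_\beta+W+W^*+\max(E_1-\delta_1,\,E_2,\,E_3-\delta_3),
\end{align}
where $\delta_1=W-U+W^*-U^*$ and $\delta_3=W-V+W^*-V^*$. Here $E_1,E_2,E_3$ are the weights of $(5,5),(4,6),(3,7)$, and $\Gamma_\beta$ is the total weight of the one-cell antidiagonals.

Define $\Phi(U,V)=(U+E,\ \max(U,V)+E')$, with fresh exponentials $E,E'$ at each use, and let $\mathsf S$ swap the two coordinates. Reading the antidiagonals inwards from the ends of the array, $(U,V)$ has the law of $\Phi^2(0,0)$ in $S_6$ and of $\Phi^2\mathsf S\Phi^2(0,0)$ in $S_8$. In both graphs, $(U^*,V^*)$ has the law of $\Phi^2\mathsf S\Phi^2(0,0)$.

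Fix $s>0$ and write
\begin{align*}
x=\frac1{s+1},\qquad y=\frac1{s+2},\qquad z=\frac1{s+3},\qquad\tau=\frac xy=1+x,\qquad\pi_j(t)=e^{-t}\frac{t^j}{j!}.
\end{align*}
To a random pair $(U,V)$ we attach
\begin{align*}
f=\E e^{-sW},\qquad p_j=\E[e^{-sW}\pi_j(W-U)],\qquad\tilde p_j=\E[e^{-sW}\pi_j(W-V)].
\end{align*}
We compute how $\Phi$ changes these quantities. Let $\delta=W-U$. With conditional probability $e^{-\delta}$ we have $E>\delta$, and then the new pair is $(W,W)$ plus two independent exponentials. Otherwise the new maximum is the second coordinate $W+E'$, and it exceeds the first by $\delta-E+E'$. Moreover,
\begin{align*}
\E[e^{-sE'}\pi_j(E')]=y^{j+1},\qquad\E[e^{-sE'}\pi_j(\delta-E+E');\,E<\delta\mid\delta]=\sum_{i=1}^{j+1}y^{j+2-i}\pi_i(\delta).
\end{align*}
Hence the new values are
\begin{align*}
f'&=2xyp_0+x(f-p_0),\\
p_j'&=\mathbf 1_{j=0}\,xyp_0+\sum_{i=0}^{j+1}y^{j+2-i}p_i,\\
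\tilde p_j'&=y^{j+2}p_0+\mathbf 1_{j=0}\big(xyp_0+x(f-p_0)\big).
\end{align*}
After $r$ uses of $\Phi$, write $f=y^{2r}F$, $p_j=y^{2r+j}P_j$ and $\tilde p_j=y^{2r+j}\tilde P_j$. With $\Delta=\tau^2(F-P_0)/(\tau-1)$, the recursion becomes
\begin{align*}
F'=2\tau P_0+\Delta,\qquad P_j'=\mathbf 1_{j=0}\,\tau P_0+\sum_{i=0}^{j+1}P_i,\qquad\tilde P_j'=P_0+\mathbf 1_{j=0}(\tau P_0+\Delta).
\end{align*}
It starts from $F=P_0=\tilde P_0=1$, with all other terms zero, and $\mathsf S$ exchanges $P_j$ with $\tilde P_j$. The table lists the values we need. Polynomials in $\tau$ are given by their coefficients, highest power first.
\begin{align*}
\begin{array}{l|c|c|c|c|c}
 &F&P_0&P_1&\tilde P_0&\tilde P_j\ (j\ge1)\\\hline
\Phi&2,0&1,1&1& & \\
\Phi^2&3,2,0&1,2,2& &2,2,1&1,1\\
\Phi\mathsf S\Phi^2&5,5,2,0&2,4,4,2&2,4,3& & \\
\Phi^2\mathsf S\Phi^2&7,12,10,4,0&2,6,10,10,5& &5,10,10,6,2&
\end{array}
\end{align*}

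We now return to \eqref{cut} and condition on the two halves. The variable $E_i-\delta_i$ is positive with probability $e^{-\delta_i}$, and it is then again exponential. The maxima of one, two and three exponentials have Laplace transforms $x$, $2xy$ and $6xyz$. So the last term of \eqref{cut} has conditional transform
\begin{align*}
x-sxy\,(e^{-\delta_1}+e^{-\delta_3})+syz\,e^{-\delta_1-\delta_3}.
\end{align*}
One of $W-U$ and $W-V$ is zero, which gives $\E e^{-sW-(W-U)-(W-V)}=p_0+\tilde p_0-f$. Put $H=P_0+\tilde P_0-F$. The two halves use $\Phi$ a total of $\beta$ times. Since $x=(2\tau-1)z$ and $sy=(2-\tau)/\tau$, we obtain $\E e^{-sL(S_\beta)}=x^\beta y^{2\beta}z\,\tau^{-1}\Psi_\beta$, where
\begin{align*}
\Psi_\beta=\tau(2\tau-1)FF^*+(\tau-2)(2\tau-1)(P_0P_0^*+\tilde P_0\tilde P_0^*)-(\tau-2)HH^*.
\end{align*}
Substituting from the table gives
\begin{align*}
\Psi_6&=(66,99,24,-105,-168,-105,24,99,66)\\
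&=(\tau-1)^2\,(66,231,420,504,420,231,66),\\
\Psi_8&=(156,390,390,0,-540,-792,-540,0,390,390,156)\\
&=(\tau-1)^2\,(156,702,1638,2574,2970,2574,1638,702,156).
\end{align*}
The cofactors of $(\tau-1)^2$ have coefficients $\binom{\beta+i}\beta\binom{2\beta-i}\beta$, $0\le i\le\beta$, multiplied by $1/14$ and $2/165$ respectively. As $(\tau-1)^2/\tau=xy$, the transform $\E e^{-sL(S_\beta)}$ is a constant multiple of
\begin{align*}
z\sum_{i=0}^\beta\binom\beta i(\beta+i)!\,(2\beta-i)!\;x^{\beta+i+1}y^{2\beta-i+1}.
\end{align*}
This is the integral in \eqref{gaps} for $n=3$ and $a=0$, as one sees by expanding $g_1^\beta g_2^\beta(g_1+g_2)^\beta$. Both Laplace transforms equal one at $s=0$, so $L(S_\beta)\eqd\Lambda_{3,0,\beta}$.

We turn to the finiteness statement. By Proposition \ref{integral} we may assume that $\beta\ge3$ is an integer, so $\kappa\le n$. By Theorem \ref{main}, it is then enough to show that $T_1\notin\Z$ for fixed $n\ge3$ and large $\beta$. With $m=n-1$, \eqref{Tk} and the duplication formula give
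\begin{align*}
T_1=n\,\frac{\theta!\,(2m\theta)!}{(n\theta)!\,(m\theta)!}\quad(\beta\text{ even}),\qquad T_1=2^{m\beta}\prod_{i=1}^{(\beta-1)/2}\frac{2i-1}{m\beta+2i-1}\quad(\beta\text{ odd}).
\end{align*}
Note that $2m>n$. For large even $\beta$, the prime number theorem provides a prime $p>2n$ with $1-\frac1n<\frac\theta p<1-\frac1{2m}$. Then $v_p(T_1)\le(2m-2)-m-(m-1)=-1$. For large odd $\beta$, it shows that one of the denominators equals $p$ or $2p$ for a prime $p>\beta$. Again $v_p(T_1)<0$.
\end{proof}

\section{Proof of Theorem \ref{kreweras}}

We use the kernel method, which was applied to Kreweras walks and the related stationary queue in \cite{FH,BM}. The construction of the function $A$ below follows the method of invariants in \cite{BBR}.

\begin{proof}[Proof of Theorem \ref{kreweras}]
Run the Markov chain of Proposition \ref{lpp} on $\mathcal V_\infty$. Let $D_t$ be the number of vertices of line $0$ present at time $t$, and let $D_t+i_t$ and $D_t+j_t$ be the numbers on lines $1$ and $2$. Each of $i_t,j_t$ increases by one at rate one. When both are positive, at rate one they both decrease by one and $D_t$ increases by one. We have $L(\mathcal V_\ell)\le t$ if and only if $D_t\ge\ell$.

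Fix $0<u<1$ and $s>2$, and put $\sigma=s+3$ and $\mu=s+1-u$. The function
\begin{align*}
Q(X,Y)=\int_0^\infty e^{-st}\,\E[X^{i_t}Y^{j_t}u^{D_t}]\,dt
\end{align*}
is symmetric, and it is analytic for $|X|,|Y|<2$ because $\E2^{i_t+j_t}\le e^{2t}$. Let $R(X)=Q(X,0)-\frac12Q(0,0)$ and $Z=u/(XY)$. The forward equation reads
\begin{align}\label{kernel}
(\sigma-X-Y-Z)\,Q(X,Y)=1+(1-Z)\big(R(X)+R(Y)\big).
\end{align}

We first find $R(1)$. Let $I(X)=u/X+\sigma X-X^2$ and $J_*=I(1)$. The solutions of $I(X)=J$ are the roots of $C_J(X)=X^3-\sigma X^2+JX-u$, and
\begin{align*}
C_J(1)=J-J_*,\qquad C_J'(1)=J-J_*-\mu.
\end{align*}
Suppose that $J\ne J_*$ and that two roots $X,Y$, counted with multiplicity, lie in the disc of radius $2$. The third root is $Z=u/(XY)=\sigma-X-Y$, so \eqref{kernel} gives $R(X)+R(Y)=1/(Z-1)$. Also,
\begin{align*}
\frac1{X-1}+\frac1{Y-1}+\frac1{Z-1}=-\frac{C_J'(1)}{C_J(1)}=-1+\frac\mu{J-J_*}.
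\end{align*}
Together these say that $A(X)=-A(Y)$, where
\begin{align*}
A(X):=(I(X)-J_*)\Big(2R(X)+1+\frac2{X-1}\Big)-\mu .
\end{align*}
The function $A$ is analytic for $0<|X|<2$. The product of the roots of $C_J$ is $u$, so for every $J$ there is a root with $|X|\le u^{1/3}$. At that root $|A(X)|=O(1+|J|)$. Hence $A^2=\Pi(I)$ for a single-valued function $\Pi$, which is analytic off a finite set and is $O(1+|J|^2)$. Therefore $\Pi$ is a polynomial of degree at most two.

The derivative $K(\xi):=I'(\xi)=\sigma-2\xi-u/\xi^2$ has zeros $\xi_\pm$ with $0<\pm\xi_\pm<\sqrt u$, and a third zero larger than $2$. Each $\xi_\pm$ is a double root of its cubic. So the two values $I(\xi_\pm)$ are distinct, and
\begin{align*}
I(\xi_\pm)-J_*=\frac1{\phi(\xi_\pm)}\ne0,\qquad\text{where }\ \phi(\xi):=\frac1{(1-\xi)^2(1-u/\xi^2)}.
\end{align*}
Taking $X=Y=\xi_\pm$ above gives $A(\xi_\pm)=0$. Thus $A^2$ is a constant multiple of $(I-I(\xi_+))(I-I(\xi_-))$. We take logarithmic derivatives at $X=1$, where $A(1)=I'(1)=\mu$ and $A'(1)=\mu(2R(1)+1)-2(1-u)$. This yields
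\begin{align*}
2R(1)=-1+\frac{2(1-u)}\mu-\frac\mu2\big(\phi(\xi_+)+\phi(\xi_-)\big).
\end{align*}
Setting $X=Y=1$ in \eqref{kernel}, we conclude that
\begin{align}\label{Q11}
\frac{Q(1,1)}{1-u}=\frac u{(1-u)\mu}+\frac{2(1-u)}{\mu^2}-\frac{\phi(\xi_+)+\phi(\xi_-)}2 .
\end{align}

Next we invert the transform. From now on let $Z=u/\xi^2$ and
\begin{align*}
\omega(\xi):=-\tfrac12\phi(\xi)K'(\xi)=\frac1{(1-\xi)^2}-\frac Z{\xi(1-\xi)(1-Z)}.
\end{align*}
The right side of \eqref{Q11} is the sum of the residues of $\omega/K$ at $1$, $\xi_+$ and $\xi_-$, and $\omega/K$ is regular at $0$. Let $\mathcal C$ consist of the circle $|\xi|=\sqrt u/2$ and a small circle around $1$. For large $s$, \eqref{Q11} equals $\frac1{2\pi i}\oint_{\mathcal C}\omega/K$. Let $N$ and $M$ be independent Poisson variables with means $t$ and $2t$. For large $s$ we have $1/K=\int_0^\infty e^{-st}\E[\xi^MZ^N]\,dt$ on $\mathcal C$. By uniqueness of Laplace transforms,
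\begin{align*}
\sum_{r\ge0}u^r\,\P(D_t\le r)=\frac{\E u^{D_t}}{1-u}=\E\Big[\frac1{2\pi i}\oint_{\mathcal C}\omega(\xi)\,\xi^MZ^N\,d\xi\Big].
\end{align*}
The first term of $\omega$ contributes $u^N(M-2N)_+$. The second contributes $\sum_{r>N}u^r$ at $\xi=1$. On the inner circle $|Z|=4$, so $-Z^{N+1}/(1-Z)=\sum_{r\le N}Z^r$, and there the second term contributes $\sum_{r\le N}u^r\mathbf 1_{M\le2r}$. Comparing coefficients of $u^r$ and taking complements gives
\begin{align}\label{cdf}
\P(L(\mathcal V_{r+1})\le t)=\P(N\ge r)\,\P(M>2r)-\P(N=r)\,\E(M-2r)_+ .
\end{align}

It remains to compute the law of $\Lambda_{3,r-1,1}$ for $r\ge1$. Let $w(x)=x^{r-1}e^{-x}$, $h_0(x)=\int_0^xw$, $h_1=xw$ and $h_2=x^2w$. Each $h_j$ vanishes at zero, and $h_j'$ is $w$ times a polynomial of degree exactly $j$. So \eqref{density} is proportional to $\det[h_j'(x_i)]$. Integrating out $x_1$ and $x_3$ first, we find that $\P(\Lambda_{3,r-1,1}\le t)$ is proportional to
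\begin{align*}
h_0(t)A_{12}-h_1(t)A_{02}+h_2(t)A_{01},\qquad A_{ij}=\int_0^t(h_ih_j'-h_jh_i').
\end{align*}
Here $A_{12}=\int_0^tx^2w^2$ and $A_{0j}=h_0(t)h_j(t)-2\int_0^twh_j$. The expression therefore equals
\begin{align*}
h_0(t)\int_0^tx^{2r}e^{-2x}\,dx-t^re^{-t}\int_0^t2(t-x)\,x^{2r-1}e^{-2x}\,dx .
\end{align*}
Dividing by $(r-1)!\,(2r)!/2^{2r+1}$ gives the right side of \eqref{cdf}. For the last term, condition on the time $x$ of the $2r$-th point of a rate two Poisson process. The two distribution functions are proportional, and hence equal.
\end{proof}

\begin{proof}[Proof of Corollary \ref{goe}]
By Donsker's theorem, $(L(\mathcal V_\ell)-\ell)/\sqrt\ell$ converges in law to the Brownian maximum. By the central limit theorem, $(\frac12XX^t-\ell\,\mathrm{Id})/\sqrt\ell$ converges in law to a GOE matrix with diagonal variance $1$. The corollary follows from Theorem \ref{kreweras}.
\end{proof}

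\end{document}
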